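\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Win}{\mathit{Win}}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\begin{frontmatter}

\title{Near-Optimal Omega-Regular Control Needs Infinite Memory at Only Finitely Many Input Ranges, under Full Actuation, Bounded Product Noise and Rectangular Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Abstraction-based synthesis for a stochastic system with an omega-regular specification returns a controller with finite memory and finitely many input values. This paper asks for how many sizes of the actuator such controllers fall short of the optimal probability. We consider continuous dynamics with additive input and disturbance on a bounded invariant box $D$. The input sets are compact, have nonempty interior, and grow strictly with a range parameter. The disturbance has independent coordinates and a density that is almost everywhere positive and continuous on its support, a box $W$. The labeled regions are finite unions of boxes. We show that, at all but $K$ ranges, policies that remember only the state of a Deterministic Rabin Automaton are near-optimal, and the optimal probability equals the optimal probability of reaching the almost-sure winning region. The number $K$ is explicit, does not depend on the dynamics, and is at most $|S|\vol(D)/\vol(W)$ for an automaton with $|S|$ states. If no two parallel hyperplanes of the labeling grid are exactly one disturbance width apart, then, outside the same $K$ ranges, the lower bounds of interval abstractions also converge uniformly to the optimal probability, with continuous or with gridded inputs. The bound $K$ is attained in every dimension, by systems with $K$ ranges at which the optimal probability is one and every finite-memory policy achieves zero. Finiteness can fail for non-rectangular labels and for dependent disturbance coordinates. It also fails for upper bounds: in one example, the optimal probability jumps at a dense set of ranges and the interval upper bound converges to it at no range.
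\end{abstract}

\end{frontmatter}

\section{Introduction}

A controller for a stochastic system is often asked to do something forever, such as returning to a target again and again without ever meeting an obstacle. Requirements of this kind are expressed as \textit{$\omega$-regular properties}, a class that contains \textit{Linear Temporal Logic} (LTL) \cite{BK}. A standard way to enforce them is to partition the domain, bound the transition probabilities between cells by intervals, and solve a finite problem on the product of this abstraction with an automaton \cite{LAB,DHC}. The finite problem is well understood when there are finitely many actions \cite{DHC,WMK,Bahmani}. Less is known about how its solution compares with the best policy of the original system.

Dutreix, Huh and Coogan \cite{DHC} extend this approach to systems $x[k+1]=\F(x[k])+u[k]+w[k]$ with a continuous set of inputs. Their abstraction, the \textit{Controlled Interval-valued Markov Chain} (CIMC), uses rectangular cells and a disturbance with independent bounded coordinates. An input then slides a box of possible successors over the partition. They note that the existence of optimal policies is unknown, and they leave the convergence of their refinement schemes open. Every controller obtained in this way has finite memory and uses finitely many inputs. A continuum of inputs, however, allows a policy to take smaller and smaller risks as time passes, which a finite controller cannot do. Whether this helps depends on how far the box can be moved. We therefore ask: \emph{as the input set grows, at how many sizes do finite controllers fail to be near-optimal?}

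Existing results do not answer this question. Gracia and Lahijanian \cite{GL} give conditions for the asymptotic optimality of abstractions over a finite horizon, and \cite{ISMDP} treats unknown systems, also over a finite horizon. Interval models with continuous actions are solved in \cite{DLML} for cumulative rewards. Finite models and quantized inputs are known to be near-optimal for discounted costs and, under ergodicity conditions, for average costs \cite{SLY}. For $\omega$-regular properties, Meng and Liu \cite{ML} place an abstraction between the system and a slightly perturbed system, which does not identify the optimal probability of the unperturbed one. Majumdar et al.\ \cite{MMS,MMSS} bound this probability from below by the probability of reaching the almost-sure winning region. They show that the bound can be strict on continuous spaces, and they leave open both the conditions for equality and the sufficiency of stationary policies.

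In this paper, we show that the number of bad sizes is finite and we determine its worst case. Throughout, the domain is a bounded invariant box, $\F$ is continuous, and the input set is compact with nonempty interior in $\R^n$. The labels are rectangular, and the disturbance has independent coordinates whose densities are almost everywhere positive and continuous on bounded intervals. Under these assumptions, the contributions are the following:
\begin{itemize}
\item We define \textit{critical} input sets. Theorem \ref{ThCount} shows that a family of input sets, each lying in the interior of the later ones, has at most $K$ critical members. Here $K$ is a packing number of the disturbance support times a number of residual languages of the specification.
\item For a non-critical input set, Theorem \ref{ThSynth} shows that policies which are memoryless in the product with the automaton are near-optimal, and that the reduction to reachability of the almost-sure winning region is exact. If the labels are also \textit{nonresonant}, which excludes finitely many disturbance widths on each axis, then the CIMC lower bounds converge uniformly to the optimal probability as the resolution tends to zero.
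\item Theorem \ref{ThSharp} shows that the bound $K$ is attained, with a gap of one between general and finite-memory policies at each of the $K$ sizes. Examples show that neither rectangular labels nor the product form of the disturbance can be dropped.
\item Proposition \ref{PropUpper} gives a planar system for which, on a whole interval of sizes, no optimal policy exists and the CIMC upper bound stays away from the optimal probability. That probability has a dense set of jumps, so the finite count cannot be obtained by counting its discontinuities.
\end{itemize}

Several ingredients come from elsewhere. The use of the control range as a parameter is due to Colonius and Kliemann \cite{CK}, who obtain countable exceptional sets for control sets of deterministic systems by monotonicity; see also \cite{LRR} for bifurcations under bounded noise. Counting recurrent classes by their volume goes back to Doeblin's theory of Markov chains and is used for random maps in \cite{Araujo}. Steering all the states of a cell to a common target point is the method of \cite{Badings}, and trading a margin for completeness is the theme of \cite{Liu,ML}. Winning by vanishing risks is familiar from concurrent games \cite{dAH} and countable Markov Decision Processes (MDPs) \cite{KMSW}. The new steps are to show that each failure of finite controllers uses up a full copy of the disturbance support, and that product noise over a grid makes vanishing risks useless.

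The remaining sections proceed as follows. Section \ref{SecPre} fixes notation and Section \ref{SecProb} states the problem. Section \ref{SecCrit} counts the critical input sets, and Section \ref{SecSynth} constructs controllers for the others. Section \ref{SecCase} contains the examples and Section \ref{SecConc} concludes.

\section{Preliminaries}
\label{SecPre}

We write $|\cdot|$ for the maximum norm of $\R^n$ and $\ball$ for its closed unit ball. A \textit{box} is a nonempty set $\prod_i[a_i,b_i)$. A \textit{partition} of a box is a finite family of disjoint boxes, called cells, whose union is that box. A \textit{grid} is a partition obtained by dividing each side into intervals. The endpoints of these intervals, including the two ends of the side, are the \textit{grid points} of the corresponding axis.

A \textit{Deterministic Rabin Automaton} (DRA) \cite{BK} is a tuple $\mathcal{A}=(S,\Sigma,\delta,s_0,Acc)$ with finite state set $S$, finite alphabet $\Sigma$, transition function $\delta$ and initial state $s_0$. A run is \textit{accepting} if the set of states that it visits infinitely often avoids $E_i$ and meets $F_i$ for some pair $(E_i,F_i)\in Acc$. The \textit{language} of a state $s$ is the set of words accepted from $s$. A state is \textit{trivial} if its language is empty or $\Sigma^\omega$, and \textit{cyclic} if it lies on a cycle of $\mathcal{A}$. Every run is in a cyclic state at all but finitely many times.

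We use two classical results of L\'evy.

\begin{fact}[\cite{Williams}]
\label{FactLevy}
Let $(\mathcal{H}_k)$ be a filtration.
\begin{enumerate}
\item[(a)] If the event $E$ is measurable with respect to $\sigma(\bigcup_k\mathcal{H}_k)$, then $\Pr(E\mid\mathcal{H}_k)\to\mathbf{1}_E$ almost surely.
\item[(b)] If $E_k\in\mathcal{H}_k$ for all $k$, then, almost surely, infinitely many $E_k$ occur if and only if $\sum_k\Pr(E_{k+1}\mid\mathcal{H}_k)=\infty$.
\end{enumerate}
\end{fact}

\section{Problem Formulation}
\label{SecProb}

We consider the system
\begin{equation}
\label{EqSys}
x[k+1]=\F(x[k])+u[k]+w[k],\qquad u[k]\in U,
\end{equation}
on a box $D\subset\R^n$, where $\F:\overline{D}\to\R^n$ is continuous and the $w[k]$ are independent and identically distributed. States are labeled by $L:D\to\Sigma$, and the specification $\Psi$ is given by a DRA $\mathcal{A}$. The following assumptions hold throughout Sections \ref{SecCrit} and \ref{SecSynth}.

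\begin{assumption}
\label{AsNoise}
The disturbance has density $f(w)=\prod_i f_i(w_i)$. Each $f_i$ vanishes outside a compact interval $W_i$ of length $\ell_i$, and is positive and continuous at almost every point of $W_i$. We put $W=\prod_iW_i$.
\end{assumption}

\begin{assumption}
\label{AsLabel}
The function $L$ is constant on each cell of a grid $\G_L$ of $D$.
\end{assumption}

\begin{assumption}
\label{AsInput}
The set $U\subset\R^n$ is compact with nonempty interior, and $\F(x)+U+W\subseteq\overline{D}$ for all $x$.
\end{assumption}

Assumption \ref{AsNoise} covers the bounded symmetric unimodal disturbances of \cite[Section 5]{DHC}. A system that may leave its working region, and thereby violate $\Psi$, is brought under Assumption \ref{AsInput} by extending $\F$ boundedly and enlarging $D$. We call $z[k]=\F(x[k])+u[k]$ the \textit{center} at time $k$. Centers lie in the compact set $Z=\{z: z+W\subseteq\overline D\}$, and we write $p_z(C)=\Pr(z+w\in C)$.

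\begin{definition}[Nonresonant Grid]
A grid is \emph{nonresonant} if, for each $i$, no two grid points of axis $i$ are at distance exactly $\ell_i$.
\end{definition}

Put $s\cdot y=\delta(s,L(y))$, and define $s\cdot Q$ likewise when $L$ is constant on $Q$. The \textit{product state} $(x[k],s[k])$ evolves by \eqref{EqSys} and $s[k+1]=s[k]\cdot x[k+1]$. A \textit{policy} is a Borel map from finite paths of product states to $U$. It is \textit{memoryless} if it depends only on the current product state. It has \textit{finite memory} if it can be implemented as
\[
u[k]=\mu(\sigma[k],x[k]),\qquad \sigma[k+1]=\chi(\sigma[k],x[k]),
\]
with $\mu,\chi$ Borel and $\sigma[k]$ in a finite set. A memoryless policy has finite memory, since it only needs to track the automaton.

Let $\Win$ be the event that $s[0]s[1]\ldots$ is accepting, and let
\[
V(x,s)=\sup_\mu{\Pr}^{\mu}_{x,s}(\Win).
\]
The optimal probability of satisfying $\Psi$ from $x$ is $V(x,s_0\cdot x)$. Minimization is handled by taking a DRA for the complement of $\Psi$. A family of input sets $U_r$, indexed by a real \textit{range} $r$, is \textit{strictly increasing} if $U_{r'}\subset\operatorname{int}U_r$ whenever $r'<r$.\\

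\textbf{Problem 1}: \textit{Given a strictly increasing family of input sets, bound the number of ranges at which finite-memory policies do not approach $V$.}\\

The policies of practical interest are those obtained from interval abstractions.

\begin{definition}[Interval Abstraction]
An \emph{interval abstraction} of \eqref{EqSys} consists of a partition $P$ of $D$ with $L$ constant on each cell, closed rectangles $R_Q\supseteq\F(Q)$ for $Q\in P$, a set of inputs $U'\subseteq U$, and the bounds
\[
\check T(Q,u,Q')=\min_{z\in R_Q+u}p_z(Q'),\qquad \hat T(Q,u,Q')=\max_{z\in R_Q+u}p_z(Q').
\]
It has \emph{resolution} $h$ if all the sets $Q$ and $R_Q$ have diameter at most $h$ and every point of $U$ is within distance $h$ of a point of $U'$.
\end{definition}

For $U'=U$ this is the CIMC of \cite{DHC}, and for finite $U'$ it is a Bounded-parameter MDP. A memoryless policy of the abstraction is a map $\mu:P\times S\to U'$. A process $(Q[k],s[k])$, adapted to some filtration, is \textit{compatible} with $\mu$ if $s[k+1]=s[k]\cdot Q[k+1]$ and the conditional law of $Q[k+1]$ always obeys the bounds for the cell $Q[k]$ and the input $\mu(Q[k],s[k])$. We say that $\mu$ \textit{guarantees} $p$ from $(Q,s)$ if every compatible process starting there has $\Pr(\Win)\ge p$. Each adversary in the sense of \cite{DHC} produces a compatible process, and so does the true closed loop. A guarantee therefore applies both to the lower bound of the abstraction and to system \eqref{EqSys}.\\

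\textbf{Problem 2}: \textit{Given a strictly increasing family of input sets, bound the number of ranges at which the best guarantees of interval abstractions do not converge to $V$ as the resolution tends to zero.}

\section{CRITICAL INPUT SETS}
\label{SecCrit}

\subsection{THE OPTIMAL PROBABILITY}

For a Borel function $J:D\times S\to[0,1]$ and $z\in Z$, let
\[
\Phi J(z,s)=\int f(y-z)\,J(y,s\cdot y)\,dy .
\]
Let $f_h(y)=\inf_{|t|<3h}f(y+t)$ and $\Delta(h)=1-\int f_h$. The function $f_h$ is upper semicontinuous, and it increases to $f$ almost everywhere as $h\downarrow0$. Hence $\Delta(h)\to0$. Since $f(y-z')\ge f_h(y-z)$ whenever $|z'-z|\le2h$, we have
\begin{align}
|\Phi J(z,s)-\Phi J(z',s)|&\le\Delta(h) &&\text{if } |z-z'|\le 2h,\label{EqCont}\\
\check T(Q,u,Q')&\ge\int_{Q'}f_h(y-z)\,dy &&\text{if } R_Q+u\subseteq z+2h\ball .\label{EqLow}
\end{align}

\begin{lemma}
\label{LemBell}
The function $V$ is continuous in $x$ and satisfies
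\begin{equation}
\label{EqBell}
V(x,s)=\max_{u\in U}\Phi V(\F(x)+u,s).
\end{equation}
The same holds when $U$ is replaced by a nonempty compact subset.
\end{lemma}
\begin{proof}
From a given product state, a policy consists of a first input $u$ and a continuation policy. If $J$ is the winning probability of the continuation as a function of its initial state, then the policy wins with probability $\Phi J(\F(x)+u,s)$. By \eqref{EqCont}, these functions of $(x,s)$ form an equicontinuous family on the compact set $\overline D\times S$. Their supremum $V$ is thus continuous, and for every $\epsilon>0$ finitely many of them have a maximum of at least $V-\epsilon$ everywhere. Choosing among these according to the initial state gives a single policy with $J\ge V-\epsilon$. As $J\le V$ for every policy, $\sup_J\Phi J=\Phi V$, which gives \eqref{EqBell}.
\end{proof}

\subsection{COUNTING THE CRITICAL SETS}

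For $\eta>0$, let $U^\eta=\{u: u+\eta\ball\subseteq U\}$. We only consider $\eta$ small enough for $U^\eta$ to be nonempty. Let $V^\eta$ be the optimal probability with input set $U^\eta$, and put
\[
G(s)=\{y\in D: V(y,s\cdot y)=1\},\qquad G^\eta(s)=\{y\in D: V^\eta(y,s\cdot y)=1\}.
\]
These are the initial states from which the language of $s$ can be satisfied with probability arbitrarily close to one, using inputs in $U$ and in $U^\eta$ respectively. They depend on $s$ only through its language.

\begin{definition}[Critical Pair]
\label{DefCrit}
The pair $(\F,U)$ is \emph{critical} if there are a cyclic state $s$ and a center $z\in Z$ such that almost every point of $z+W$ belongs to $G(s)\setminus\bigcup_{\eta>0}G^\eta(s)$. We call $(z,s)$ a \emph{witness}.
\end{definition}

In other words, a whole copy of the disturbance support is won with $U$, and loses this status as soon as $U$ is shrunk. When $\F$ is understood, we also call the set $U$ or its range critical.

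Let $m$ be the number of distinct languages of nontrivial cyclic states of $\mathcal{A}$. Let $D_0\subseteq D$ be a box such that $s\cdot y$ is trivial for all cyclic $s$ and all $y\in D\setminus D_0$. The choice $D_0=D$ is always allowed. If $d_1,\ldots,d_n$ are the side lengths of $D_0$, define
\begin{equation}
\label{EqK}
K=m\prod_{i=1}^n\left\lfloor\frac{d_i}{\ell_i}\right\rfloor\ \le\ |S|\,\frac{\vol(D)}{\vol(W)} .
\end{equation}
If $\Psi$ does not depend on finite prefixes and all states of $\mathcal{A}$ are reachable, then $m\le1$, however large the automaton is.

For two pairs satisfying Assumption \ref{AsInput}, write $(\F',U')\prec(\F,U)$ if there is $\eta>0$ with $\F'(x)+U'+\eta\ball\subseteq\F(x)+U$ for all $x$. This relation is transitive. It holds when $\F'=\F$ and $U'\subset\operatorname{int}U$.

\begin{theorem}
\label{ThCount}
Under Assumptions \ref{AsNoise} to \ref{AsInput}, a chain $(\F_1,U_1)\prec\cdots\prec(\F_k,U_k)$ of critical pairs has length $k\le K$.
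\end{theorem}
\begin{proof}
Let $(z_j,s_j)$ be a witness for the $j$th pair, and let $G_j$ and $G_j^\eta$ be the sets associated with this pair. If $s_j\cdot y$ is trivial, then $y$ belongs either to both of $G_j(s_j)$ and $G_j^\eta(s_j)$ or to neither. Therefore $s_j$ is nontrivial and $z_j+W\subseteq\overline{D_0}$.

Suppose that $j<j'$ and that $s_j$ and $s_{j'}$ have the same language. For some $\eta$, we have $\F_j(x)+U_j\subseteq\F_{j'}(x)+U_{j'}^\eta$ for all $x$. The centers chosen by any policy of pair $j$ can thus be copied in pair $j'$ with inputs in $U_{j'}^\eta$, so that $G_j(s_j)\subseteq G_{j'}^\eta(s_{j'})$. Almost all of $z_j+W$ lies in this last set and almost none of $z_{j'}+W$ does. The two translates of $W$ therefore have disjoint interiors.

It remains to count such translates in $\overline{D_0}$. Place the origin at the lower corner of $D_0$. The half-open version $\prod_i(\alpha_i,\alpha_i+\ell_i]$ of each translate contains a point $(k_1\ell_1,\ldots,k_n\ell_n)$ with integers $1\le k_i\le\lfloor d_i/\ell_i\rfloor$, and these half-open sets are disjoint. Each of the $m$ languages thus occurs at most $\prod_i\lfloor d_i/\ell_i\rfloor$ times.
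\end{proof}

The next lemma is the only place where non-criticality is used directly. It says that accepting runs must pass through states that can be won with some input authority to spare.

\begin{lemma}
\label{LemRec}
Suppose that $(\F,U)$ is not critical. There are $\eta,\lambda>0$ such that the set $\Omega=\{V^\eta=1\}\subseteq D\times S$ satisfies
\begin{equation}
\label{EqRec}
\Phi\mathbf{1}_\Omega(z,s)\ge\lambda\quad\text{whenever $s$ is cyclic and }\Phi V(z,s)\ge1-\lambda .
\end{equation}
Moreover, under every policy with values in $U$, almost every accepting run visits $\Omega$.
\end{lemma}
\begin{proof}
On the compact set of pairs $(z,s)$ with $z\in Z$ and $s$ cyclic, consider the continuous functions
\[
g_\eta=\Phi\mathbf{1}_{\{V^\eta=1\}}+(1-\Phi V).
\]
They increase as $\eta\downarrow0$. If all of them vanished at some $(z,s)$, then $(z,s)$ would be a witness, because $f>0$ almost everywhere on $W$. The open sets $\{g_\eta>0\}$ therefore cover the compact set. Hence $g_\eta\ge2\lambda$ everywhere for some $\eta,\lambda>0$, which implies \eqref{EqRec}.

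Let $\mathcal{H}_k$ be generated by the path up to time $k$. Under any policy, we have $\Pr(\Win\mid\mathcal{H}_k)\le\Phi V(z[k],s[k])$. By Fact \ref{FactLevy}(a), the right side tends to one along almost every accepting run. By \eqref{EqRec}, the conditional probability that the next state lies in $\Omega$ is then at least $\lambda$ for all large $k$. Fact \ref{FactLevy}(b) completes the proof.
\end{proof}

\section{CONTROLLER SYNTHESIS FOR NON-CRITICAL INPUT SETS}
\label{SecSynth}

As in \cite{DHC}, we split synthesis into a qualitative and a quantitative part. In Subsections \ref{SubComp} and \ref{SubReach}, the pair $(\F,U)$ is not critical, and $\eta$ and $\Omega$ are given by Lemma \ref{LemRec}.

\subsection{COMPONENTS CONSTRUCTION}
\label{SubComp}

From $\Omega$, inputs in $U^\eta$ win with probability close to one, but possibly only through vanishing risks. Such a risk is a center that reaches a useful cell with small probability and a harmful cell with much smaller probability. For product noise over a grid, a small shift of the center removes all the much less likely cells and keeps the useful one.

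Call a center $z$ \textit{regular} for a grid if, for each $i$, neither endpoint of $z_i+W_i$ is a grid point of axis $i$.

\begin{lemma}
\label{LemShift}
Let $\G$ be a grid of $D$ and let $\theta>0$. There is $\kappa>0$ with the following property. For every $z\in Z$ and every cell $C$ with $p_z(C)>0$, there is $z'\in Z$ with $|z'-z|<\theta$ and $p_{z'}(C)>0$, such that
\[
p_z(C')\ge\kappa\,p_z(C)\quad\text{for all cells $C'$ with }p_{z'}(C')>0 .
\]
If $\G$ is nonresonant, then $z'$ can be chosen regular.
\end{lemma}
\begin{proof}
Decrease $\theta$ so that it is smaller than the length of every grid interval, and so that no grid points $g,g'$ of axis $i$, equal or not, satisfy
\begin{equation}
\label{EqGap}
0<\ell_i-|g'-g|<2\theta .
\end{equation}
In particular, $2\theta\le\ell_i$. Let $\kappa_i$ be the least probability that $w_i$ gives to a subinterval of $W_i$ of length $\theta$. It is positive by compactness and Assumption \ref{AsNoise}.

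Write $C=\prod_iC_i$, fix $i$, and let $I=z_i+W_i$. Say that $I$ \textit{meets} a grid interval if their overlap has positive length. Call a grid interval \textit{thin} if this length lies in $(0,\theta)$. A thin interval straddles an end of $I$, and one of its endpoints lies inside $I$ at distance less than $\theta$ from that end. Two thin intervals would give grid points satisfying \eqref{EqGap}, so there is at most one.

If there is no thin interval, or if it is $C_i$, set $z_i'=z_i$. Otherwise, suppose by symmetry that it is at the left end, so that $I=[g-t,\,g-t+\ell_i]$ with $g$ a grid point and $0<t<\theta$. Set $z_i'=z_i+t$. No grid point lies in $[g-t+\ell_i,\,g+\ell_i)$, as it would satisfy \eqref{EqGap} together with $g$. The shifted interval therefore stays in the domain and meets the same grid intervals as $I$, except the thin one.

In all cases, $z_i'+W_i$ meets $C_i$, and every interval $C_i'$ that it meets is either $C_i$ or overlaps $I$ in length at least $\theta$. Hence
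\[
\Pr(z_i+w_i\in C_i')\ge\kappa_i\Pr(z_i+w_i\in C_i).
\]
By independence, multiplying over $i$ gives the claim with $\kappa=\prod_i\kappa_i$.

If $\G$ is nonresonant, then at most one endpoint of $z_i'+W_i$ is a grid point. Increase $z_i'$ slightly if it is the left endpoint, and decrease $z_i'$ slightly if it is the right one. The intervals met do not change, and $z'$ becomes regular.
\end{proof}

Fix a grid $\G$ that refines $\G_L$ and is so fine that $|\F(x)-\F(x')|\le\eta/2$ for $x,x'$ in a common cell. If $\G_L$ is nonresonant, we take $\G$ nonresonant as well. This is possible because each new grid point has to avoid only finitely many positions.

We define a finite MDP $\mathcal{M}$ with states $\G\times S$. A center $z$ is \textit{available} at a cell $C$ if $z-\F(x)\in U$ for all $x\in C$. In the nonresonant case we also require $z$ to be regular. From $(C,s)$, the center $z$ leads to $(C',s\cdot C')$ with probability $p_z(C')$. As actions at $C$ we keep one available center for each set of successor cells that occurs. This is analogous to choosing one input per overlap of trigger regions in \cite{DHC}.

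Apply Lemma \ref{LemShift} with $\theta=\eta/2$. If $x\in C$, $u\in U^\eta$ and $z=\F(x)+u$, then the shifted center $z'$ satisfies $z'-\F(x')\in u+\eta\ball\subseteq U$ for all $x'\in C$, so it is available at $C$. This gives the following property.
\begin{itemize}
\item[$(\star)$] Let $x\in C$, $z\in\F(x)+U^\eta$ and $p_z(C')>0$. Then some action at $C$ has $C'$ as a successor cell, and all its successor cells $C''$ satisfy $p_z(C'')\ge\kappa\,p_z(C')$.
\end{itemize}
Now define
\[
Y=\Big\{(C,s)\in\G\times S:\ \sup_{x\in C}V^\eta(x,s)=1\Big\}.
\]
A set of states of $\mathcal{M}$ is called \textit{accepting} if its automaton states avoid $E_i$ and meet $F_i$ for some Rabin pair.

\begin{lemma}
\label{LemFinite}
There is a memoryless policy $\zeta$ of $\mathcal{M}$ under which no transition leaves $Y$ and every Bottom Strongly Connected Component (BSCC) contained in $Y$ is accepting.
\end{lemma}

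The proof, which is based on $(\star)$, is given in the Appendix.

\subsection{REACHABILITY MAXIMIZATION}
\label{SubReach}

We say that a state $(Q,s)$ of an abstraction \textit{meets} $\Omega$ if $(x,s)\in\Omega$ for some $x\in Q$.

\begin{lemma}
\label{LemReach}
For every $\epsilon>0$ there is $h>0$ such that each interval abstraction of resolution $h$ has a memoryless policy $\mu$ with the following property. Let $Y'\subseteq P\times S$ contain all the states that meet $\Omega$. Then every process that starts at a state $(Q,s)$, and is compatible with a policy equal to $\mu$ outside $Y'$, reaches $Y'$ with probability at least $\sup_{x\in Q}V(x,s)-\epsilon$.
\end{lemma}
\begin{proof}
For $\beta\in(0,1)$, the contraction principle gives a unique Borel function $J_\beta:D\times S\to[0,1]$ with
\[
J_\beta=1\ \text{on }\Omega,\qquad J_\beta(x,s)=\beta\max_{u\in U}\Phi J_\beta(\F(x)+u,s)\ \text{off }\Omega .
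\]
It is nondecreasing in $\beta$. Let $\tau$ be the time of the first visit to $\Omega$. Under any policy, the process $\beta^kJ_\beta(x[k],s[k])$ stopped at $\tau$ is a supermartingale, so $J_\beta(x[0],s[0])\ge\mathbb{E}[\beta^\tau]$. By Lemma \ref{LemRec}, $\lim_{\beta\uparrow1}J_\beta\ge V$ pointwise.

The continuous functions $(\Phi V-\Phi J_\beta)^+$ therefore decrease to zero on the compact set $Z\times S$, and they do so uniformly by Dini's theorem. In view of \eqref{EqBell}, we can fix $\beta$ such that $J=J_\beta$ satisfies $J\ge V-\epsilon/2$ everywhere. Choose $h$ with $2\Delta(h)/(1-\beta)\le\epsilon/2$.

Given $(Q,s)$, pick $x_Q\in Q$ and a maximizer $u^*\in U$ of $\Phi J(\F(x_Q)+u,s)$. Put $z=\F(x_Q)+u^*$, and choose $\mu(Q,s)\in U'$ within distance $h$ of $u^*$. Let $j(Q,s)=\sup_{x\in Q}J(x,s)$. If $(Q,s)$ does not meet $\Omega$, then \eqref{EqCont} gives
\[
j(Q,s)\le\beta\big(\Phi J(z,s)+\Delta(h)\big).
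\]
Since $R_Q+\mu(Q,s)\subseteq z+2h\ball$, inequality \eqref{EqLow} shows that every distribution $p$ obeying the bounds satisfies
\[
\sum_{Q'}p(Q')\,j(Q',s\cdot Q')\ge\int f_h(y-z)J(y,s\cdot y)\,dy\ge\Phi J(z,s)-\Delta(h).
\]
Thus a process $q[k]=(Q[k],s[k])$ as in the statement obeys
\[
j(q[k])\le\beta\,\mathbb{E}\big[j(q[k+1])\mid\mathcal{H}_k\big]+2\Delta(h)
\]
as long as it has not reached $Y'$. Iterating gives
\[
j(q[0])\le\Pr(\text{$Y'$ is reached})+\frac{2\Delta(h)}{1-\beta},
\]
and the lemma follows.
\end{proof}

\subsection{CONVERGENCE OF THE SYNTHESIZED POLICIES}

\begin{theorem}
\label{ThSynth}
Let Assumptions \ref{AsNoise} to \ref{AsInput} hold, let $(\F,U)$ be non-critical, and let $\epsilon>0$.
\begin{enumerate}
\item[(a)] Some memoryless policy wins almost surely from every state of $\{V=1\}$.
\item[(b)] This policy can be chosen to reach $\{V=1\}$ with probability at least $V(x,s)-\epsilon$ from every $(x,s)$. In particular, it is $\epsilon$-optimal everywhere, and $V$ is the optimal probability of reaching the almost-sure winning region.
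\item[(c)] If $\G_L$ is nonresonant, there is $h>0$ such that every interval abstraction of resolution $h$ has a memoryless policy that guarantees $\sup_{x\in Q}V(x,s)-\epsilon$ from every state $(Q,s)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $\tilde Y$ be the union of the sets $C\times\{s\}$ over $(C,s)\in Y$. It contains $\Omega$. On $\tilde Y$, apply the input $u=\zeta(C,s)-\F(x)\in U$. The sequence of cells and automaton states is then the Markov chain induced by $\zeta$, which wins almost surely by Lemma \ref{LemFinite}. In particular, $\tilde Y\subseteq\{V=1\}$.

On $\{V=1\}\setminus\tilde Y$, apply the lexicographically least maximizer in \eqref{EqBell}, which is a Borel function of the state. Its center satisfies $\Phi V(z,s)=1$, so the state almost surely remains in $\{V=1\}$. By \eqref{EqRec}, each such step taken with a cyclic automaton state enters $\Omega\subseteq\tilde Y$ with probability at least $\lambda$. By Fact \ref{FactLevy}(b), $\tilde Y$ is reached almost surely.

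(b) Apply Lemma \ref{LemReach} to a sufficiently fine abstraction whose partition refines $\G$, and let $Y'$ be the set of states that meet $\Omega$. All these states lie in $\tilde Y\subseteq\{V=1\}$. Use the policy of that lemma outside $\{V=1\}$ and the policy of (a) inside. The closed loop agrees with that of the lemma until it reaches $\{V=1\}$, so it reaches this set with the stated probability. Conversely, by (a), no policy reaches $\{V=1\}$ with probability greater than $V$.

(c) Let $Y_P$ be the set of states $(Q,s)$ such that $Q$ intersects some cell $C$ with $(C,s)\in Y$. For each such state, fix one such cell $C$ and a point $x\in Q\cap C$, and put $\pi(Q,s)=(C,s)$. With $z=\zeta(C,s)$, choose the input $\mu(Q,s)\in U'$ within distance $h$ of $z-\F(x)\in U$. Then $R_Q+\mu(Q,s)\subseteq z+2h\ball$. We claim that, for small $h$, these inputs guarantee $1$ from every state of $Y_P$.

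Let $N(z)$ be the union of the cells $C'\in\G$ with $p_z(C')>0$. Since $z$ is regular, $z+W$ lies in the interior of $N(z)$. Only finitely many centers are used, so for small $h$ they all satisfy $z+W+3h\ball\subseteq N(z)$. If $\hat T(Q,\mu(Q,s),Q')>0$, then $Q'$ intersects $z+W+2h\ball$, and hence $Q'\subseteq N(z)$. Every cell of $\G$ that intersects $Q'$ is thus a successor cell of $z$, and it has the same label as $Q'$. It follows that $(Q',s\cdot Q')\in Y_P$, and that $\pi(Q',s\cdot Q')$ is a successor of $(C,s)$ under $\zeta$.

Conversely, let $C'$ be a successor cell of $z$. Every $Q'\subseteq C'$ satisfies $\pi(Q',s\cdot Q')=(C',s\cdot C')$, and \eqref{EqLow} gives
\[
\sum_{Q'\subseteq C'}\check T(Q,\mu(Q,s),Q')\ \ge\int_{\{y\,:\,y+h\ball\subseteq C'\}}f_h(y-z)\,dy .
\]
The right side does not depend on the partition, and it tends to $p_z(C')>0$ as $h\to0$.

For small $h$, the image under $\pi$ of a compatible process therefore moves along the transitions of the chain induced by $\zeta$. It takes each transition out of its current state with conditional probability bounded away from zero. By Fact \ref{FactLevy}(b), the states that it visits infinitely often almost surely form a BSCC contained in $Y$, which is accepting. As $\pi$ preserves the automaton state, the claim follows.

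Finally, $Y_P$ contains every state that meets $\Omega$. Using the policy of Lemma \ref{LemReach} outside $Y_P$ proves (c).
\end{proof}

In the terminology of \cite{DHC}, the set $Y_P$ is part of a permanent winning component. The guarantee in (c) is thus achieved by reaching such a component, which is the form of policy sought in that work. We can now solve Problems 1 and 2.

\begin{corollary}
\label{CorMain}
Let Assumptions \ref{AsNoise} to \ref{AsInput} hold for each member of a strictly increasing family $(U_r)$. Then statements (a) to (c) of Theorem \ref{ThSynth} hold for all but at most $K$ values of $r$.

Suppose further that $U_r=rU_*$, where $r$ varies in an open interval of positive numbers and $U_*$ is convex with $0\in\operatorname{int}U_*$. Then:
\begin{enumerate}
\item[(i)] For all but at most $K$ values of $r$, statements (a) to (c) also hold for every pair $(\F',r'U_*)$ that satisfies Assumption \ref{AsInput} and has $\sup|\F'-\F|+|r'-r|$ small enough.
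\item[(ii)] If $\G_L$ is nonresonant, the optimal probability is left-continuous in $r$, uniformly in the state, at all but at most $K$ values of $r$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first assertion combines Theorems \ref{ThCount} and \ref{ThSynth}.

For (i), suppose that there are ranges $r_0<\cdots<r_K$ such that each $(\F,r_j)$ is a limit of points $(\F_j',r_j')$ with $(\F_j',r_j'U_*)$ critical. Take $b>0$ with $b\ball\subseteq U_*$. Close enough approximations satisfy $\sup|\F_{j+1}'-\F_j'|<b(r_{j+1}'-r_j')$. By convexity, $r_j'U_*+b(r_{j+1}'-r_j')\ball\subseteq r_{j+1}'U_*$. We obtain a chain of $K+1$ critical pairs, contrary to Theorem \ref{ThCount}.

For (ii), apply Theorem \ref{ThSynth}(c) at a non-critical $r$, with $U'=r'U_*$ and $r'<r$ close to $r$. The resulting policy is admissible for the range $r'$ and is $\epsilon$-optimal for the range $r$.
\end{proof}

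For example, let $U_r=U_{fin}+r\ball$, which describes a finite set of modes together with a continuous trim of size $r$. As there are finitely many exceptions, Theorem \ref{ThSynth} applies to \emph{every} sufficiently small positive trim that satisfies Assumption \ref{AsInput}. Neither this conclusion nor statement (i) would follow from a merely countable exceptional set.

\section{CASE STUDY}
\label{SecCase}

We now test the limits of these results on systems that can be analyzed exactly. In all of them $U_r=r\ball$, and $D$ is a box large enough to be invariant. The following lemma is our tool against finite-memory policies. It does not require Assumptions \ref{AsNoise} and \ref{AsLabel}.

\begin{lemma}
\label{LemMem}
Let $w$ be uniform on a compact set $W$ of positive volume. Let $A$ be a Borel set with Borel subsets $B$ and $O$, where $\vol(O)>0$. Suppose that:
\begin{enumerate}
\item[(i)] $O\subseteq\F(x)+u+W$ for all $x\in A$ and $u\in U$;
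\item[(ii)] from each state in $O$, every policy that visits $B$ with positive probability also leaves $A$ with positive probability.
\end{enumerate}
Then every finite-memory policy satisfies $\square A\wedge\square\lozenge B$ with probability zero.
\end{lemma}
\begin{proof}
For a memory value $\sigma$, let $\psi(\sigma)$ be the probability of ever leaving $A$ when the memory starts at $\sigma$ and the initial state is uniform on $O$. The value $\sigma[k+1]$ is determined at time $k$. By (i), when $x[k]\in A$, the conditional probability of leaving $A$ later is at least $\psi(\sigma[k+1])\vol(O)/\vol(W)$.

By Fact \ref{FactLevy}(a), almost every run that stays in $A$ therefore has $\psi(\sigma[k])=0$ for all large $k$. By Fact \ref{FactLevy}(b), it also visits $O$ at some time $k\ge1$ with $\psi(\sigma[k])=0$. But if $\psi(\sigma)=0$, then by (ii), from almost every state in $O$, the policy with memory $\sigma$ almost surely never visits $B$. Since $x[k]$ has a density, almost every run that stays in $A$ visits $B$ only finitely often.
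\end{proof}

\subsection{SHARPNESS OF THE BOUND}

\begin{theorem}
\label{ThSharp}
Let $n,m,N_1,\ldots,N_n$ be positive integers. There are a system \eqref{EqSys} with Lipschitz $\F$ and $w$ uniform on $[0,1]^n$, a nonresonant labeling grid, and an LTL specification with a DRA, such that Assumptions \ref{AsNoise} to \ref{AsInput} hold for $U_r=r\ball$ on an interval of ranges and \eqref{EqK} gives $K=m\prod_iN_i$. At each of $K$ distinct ranges in this interval, there is an initial state from which the optimal probability is $1$, no policy attains it, and every finite-memory policy achieves $0$.
\end{theorem}
\begin{proof}
\textit{Construction.} Fix $a>0$ with $10a\max_iN_i<1$, and let $0<r<a$. Let $c$ run through $(1+10a)\prod_i\{0,\ldots,N_i-1\}$. The \textit{tiles} $c+[-5a,1+5a)^n$ form a box $D_0$ with $\lfloor d_i\rfloor=N_i$. Each tile contains a \textit{room} $A_c=c+[-a,1+a)^n$. For $x$ in the tile, put $t(x)=x_1-c_1-1$, and define
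\[
\F(x)=c+\max\{2t(x),a\}\,e_1\qquad(x\in A_c),
\]
where $e_1$ is the first unit vector. Choose distinct numbers $\rho_{c,j}\in(a/2,a)$ for all $c$ and $j=1,\ldots,m$. Also choose small starting boxes $I_{c,j}$, at positive distance from each other and from $D_0$, and put $\F=c$ on $I_{c,j}$. Extend $\F$ to a bounded Lipschitz map. The labeled regions are
\[
A=\bigcup_cA_c,\qquad B_j=\bigcup_c\{x\in A_c: t(x)\ge\rho_{c,j}\},\qquad I_j=\bigcup_cI_{c,j},
\]
and the specification is
\[
\Psi=\bigvee_{j=1}^m\big(I_j\wedge\bigcirc\square A\wedge\square\lozenge B_j\big).
\]

A DRA for $\Psi$ has a non-cyclic initial state, a rejecting sink, and two states for each $j$ that record whether the last letter was in $B_j$. Both have the language $\square A\wedge\square\lozenge B_j$. From a cyclic state, any letter outside $A$ leads to the sink. Hence $K=m\prod_iN_i$.

On each axis, the grid points coming from $A$ and the $B_j$ form clusters of length less than $9a<1$, separated by gaps greater than $1$. The labeling grid is therefore nonresonant for generic positions of the starting boxes and of the faces of $D$.

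From $A_c$ or $I_{c,j}$, every center lies in $c+[-a,3a]^n$. The next state is thus in the tile of $c$, and a run from $I_{c,j}$ can satisfy $\Psi$ only by staying in $A_c$. Moreover, $O=c+[3a,1-a]^n$ is contained in $z+W$ for all these centers. Fix $c$ and $j$, let $r=\rho_{c,j}$, and start in $I_{c,j}$. Write $\xi[k]=(t(x[k])-r)^+$.

\textit{Every visit to $B_j$ is risky.} Up to null events, the visits to $B_j$ are the times with $x[k]\in A_c$ and $\xi[k]>0$. At such a time, every input gives $z_1-c_1\ge r+2\xi[k]$. With probability at least $\xi[k]/2$, we then have $\xi[k+1]\ge3\xi[k]/2$. Finitely many steps of this kind take the state out of the room. A policy that visits $B_j$ with positive probability therefore leaves $A_c$ with positive probability, so no policy wins almost surely. Lemma \ref{LemMem}, applied to $A_c$, $B_j\cap A_c$ and $O$, shows that finite-memory policies achieve $0$.

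\textit{The total risk can be made small.} Let $0<\epsilon<a-r$ and $u[0]=0$, so that $\xi[1]=0$. For $k\ge1$, while the state is in the room, use the center $c+(r+b[k])e_1$, where
\[
b[k]=\begin{cases}2\xi[k]&\text{if }\xi[k]>0,\\ \epsilon/k&\text{if }\xi[k]=0.\end{cases}
\]
In the first case the input is $-re_1$. In the second case $\max\{2t,a\}\in[a,2r]$ and $b[k]<a$, so the input again lies in $r\ball$. We have $\xi[k+1]\le b[k]$, and $\xi[k+1]>0$ has conditional probability $b[k]$.

The probability that $\xi[k]=0$, $\xi[k+1]>0$ and $\xi[k+2]>0$ is thus at most $2\epsilon^2/k^2$. With probability at least $1-4\epsilon^2$, this happens for no $k$. In that case $\xi[k]\le\epsilon$ for all $k$, and the state stays in the room. Since $\sum_k\epsilon/k=\infty$, Fact \ref{FactLevy}(b) shows that almost every such run visits $B_j$ infinitely often. Letting $\epsilon\to0$ shows that the optimal probability is $1$.
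\end{proof}

\subsection{ROLE OF THE ASSUMPTIONS}

In the first two examples, $n=2$, $\F=0$, $0<r<1/8$ and $O=[1/4,3/4]^2$. The specification is $\square A\wedge\square\lozenge B$, where $A$ is the complement of an obstacle, and the initial state is in $O$. In both, finite memory fails at \emph{every} range.

\begin{example}[A non-rectangular label]
Let $w$ be uniform on $[0,1]^2$. Let the obstacle be the wedge $\{x:|x_2-1/2|<x_1-1\}$, and let $B=\{x\in A:x_1>1\}$. An input with $u_1\le0$ cannot reach $B$. An input with $u_1>0$ hits the obstacle with probability $u_1^2$ and $B$ with probability $u_1-u_1^2$. By Lemma \ref{LemMem}, finite-memory policies achieve $0$. The inputs $u[k]=(\epsilon/(k+1),0)$ achieve at least $1-2\epsilon^2$.
\end{example}

\begin{example}[Dependent coordinates]
Let $w$ be uniform on the trapezoid $\{0\le w_1\le1,\ |w_2|\le2-w_1\}$. Up to boundaries, let the obstacle be $\{x_1\ge1/2,\ |x_2|\ge3/2\}$ and let $B=\{x\in A:x_1\ge1\}$, so that the labels are rectangular. An input can reach $B$ only if $u_1>0$. In that case one of the corners $(1/2,\pm3/2)$ is interior to $u+W$, and the obstacle is hit with positive probability. Lemma \ref{LemMem} applies again. The input $(t,0)$ with $t>0$ reaches $B$ with probability at least $2t/3$ and the obstacle with probability $t^2/3$. The inputs of the previous example thus show that the optimal probability is $1$.
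\end{example}

\begin{example}[Resonance]
Nonresonance cannot be dropped from Theorem \ref{ThSynth}(c). Let $n=1$ and $\F(x)=x/10$, let $w$ be uniform on $[0,1]$, and require the state to stay in $[0,1)$. For every $r\ge1/10$, the feedback $u=-x/10$ wins almost surely. Now let $U'$ be a finite set of inputs and put $\gamma=1/(40|U'|)$. With conditional probability at least $1/2$, the next state $x$ satisfies $|x/10+u|\ge\gamma$ for all $u\in U'$. The following step then leaves $[0,1)$ with probability at least $\gamma$. Every policy with finitely many input values therefore achieves $0$.
\end{example}

\subsection{DISCUSSION}

Corollary \ref{CorMain} concerns near-optimal policies, lower bounds and continuity from the left. None of the corresponding statements about optimal policies, upper bounds or continuity from the right is true. By the \textit{upper bound} of an abstraction we mean the supremum of $\Pr(\Win)$ over its policies and their compatible processes.

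\begin{proposition}
\label{PropUpper}
There is a planar system with nonresonant labels and a specification $A\,\mathsf{U}\,B$, satisfying Assumptions \ref{AsNoise} to \ref{AsInput} for $U_r=r\ball$ and $0<r<1/8$, such that from every state in $A$:
\begin{enumerate}
\item[(a)] the optimal probability is less than $3/4$ and is not attained, for every $r$;
\item[(b)] the optimal probability is discontinuous at a dense set of ranges;
\item[(c)] the upper bound of every interval abstraction with $U'=U_r$ is $1$, for every $r$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $D=[-2,3)^2$, let $w$ be uniform on $[0,1]^2$, and put $A=\{x_1<1\}$ and $B=\{x_1\ge1,\ x_2\ge1/2\}$. With $g$ the Cantor function, define
\[
\F(x)=\tfrac18\big(-g(y),\,y\big),\qquad y=\min\{1,\max\{0,4x_2-1\}\}.
\]
A center $z$ leaves $A$ with probability $z_1^+$. Given that it does, it enters $B$ with probability $1/2+z_2$.

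Let $y_r=\min\{y: g(y)\ge8r\}\in(0,1)$. A center with $z_1>0$ requires $y<y_r$, and so it has $z_2<r+y_r/8$. Every policy therefore achieves strictly less than
\[
v(r)=\tfrac12+r+\tfrac18y_r<\tfrac34 .
\]
Now apply $u=(r,r)$ when $y_r-\epsilon<y<y_r-\epsilon/2$, and $u=0$ otherwise. The support of $x_2[k+1]$ always contains $[1/4,1/2]$. For small $\epsilon$, this policy thus leaves $A$ almost surely, and it achieves at least $v(r)-\epsilon/8$. Hence $v(r)$ is the optimal probability, which proves (a). The function $y_r$ jumps whenever $8r$ is a dyadic rational, which proves (b).

For (c), let $Q$ be the cell that contains $x=(1/4,1/4)$. We have $\F(x)=0$. As $Q$ is half-open, it also contains a point $x'$ for which the first coordinate of $\F(x')$ is $-t$ with $0<t<r$. Consider the input $(t,0)$, and let $p$ and $p'$ be the laws of the next cell from $x$ and from $x'$. Both obey the bounds. The law $p'$ is supported in $A$, while $p$ charges some cell $Q_B\subseteq B$. Some cell $Q_A\subseteq A$ therefore has $p'(Q_A)>p(Q_A)$. Moving a little of the mass of $p'$ from $Q_A$ to $Q_B$ gives a law that obeys the bounds, charges $B$, and is supported in $A\cup B$.

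At each other cell of $A$, use the input $0$ and the true law from any point of the cell. This law is supported in $A$ and charges $Q$. The resulting Markov chain satisfies $A\,\mathsf{U}\,B$ almost surely.
\end{proof}

For this system, the synthesized controllers become near-optimal under refinement at all but finitely many ranges. Yet the upper and lower bounds always differ by more than $1/4$. A persistent gap between the two bounds is therefore not evidence of a poor controller, and a refinement loop that waits for them to meet need not terminate. Note also that Theorem \ref{ThSynth}(c) assumes that all cells become small. We make no claim about the selective scoring heuristic of \cite{DHC}.

\section{CONCLUSION}
\label{SecConc}

For fully actuated systems on a bounded domain, with bounded product noise and rectangular labels, infinite memory improves the optimal probability of an $\omega$-regular specification at no more than $K$ input ranges, and this bound is exact in the worst case. At every other range, synthesis reduces to reaching the almost-sure winning region. With nonresonant labels, interval abstractions then produce near-optimal controllers. The proof does not locate the critical ranges or give a rate of convergence. It would be useful to have both for polynomial or piecewise affine dynamics, and to know which underactuated systems admit a similar count.

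\begin{thebibliography}{99}

\bibitem{BK} C.~Baier, J.-P.~Katoen, Principles of Model Checking, MIT Press, 2008.

\bibitem{LAB} M.~Lahijanian, S.~B.~Andersson, C.~Belta, Formal verification and synthesis for discrete-time stochastic systems, IEEE Transactions on Automatic Control 60 (2015).

\bibitem{DHC} M.~Dutreix, J.~Huh, S.~Coogan, Abstraction-based synthesis for stochastic systems with omega-regular objectives, Nonlinear Analysis: Hybrid Systems (2022). arXiv:2001.09236.

\bibitem{WMK} J.~K\v{r}et\'insk\'y, T.~Meggendorfer, M.~Weininger, Satisfiability bounds for $\omega$-regular properties in bounded-parameter Markov decision processes, arXiv:2207.13660.

\bibitem{Bahmani} S.~Bahmani, S.~Paul, S.~Schewe, S.~Soudjani, A.~Trivedi, Automata-theoretic verification of interval Markov decision processes, arXiv:2609.21966 (2026).

\bibitem{GL} I.~Gracia, M.~Lahijanian, On the optimality of uncertain MDP abstractions, arXiv:2604.13377 (2026).

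\bibitem{ISMDP} Asymptotically optimal control synthesis for unknown stochastic systems via interval set-valued MDP abstraction, arXiv:2612.20254 (2026).

\bibitem{DLML} G.~Delimpaltadakis, M.~Lahijanian, M.~Mazo~Jr., L.~Laurenti, Interval Markov decision processes with continuous action-spaces, arXiv:2211.01231.

\bibitem{SLY} N.~Saldi, T.~Linder, S.~Y\"uksel, Finite Approximations in Discrete-Time Stochastic Control, Birkh\"auser, 2018.

\bibitem{ML} Y.~Meng, J.~Liu, Robustly complete finite-state abstractions for control synthesis of stochastic systems, arXiv:2303.05566 (2023).

\bibitem{MMS} R.~Majumdar, K.~Mallik, S.~Soudjani, Symbolic controller synthesis for B\"uchi specifications on stochastic systems, in: HSCC, 2020. arXiv:1910.12137.

\bibitem{MMSS} R.~Majumdar, K.~Mallik, A.-K.~Schmuck, S.~Soudjani, Symbolic control for stochastic systems via finite parity games, arXiv:2101.00834.

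\bibitem{CK} F.~Colonius, W.~Kliemann, The Dynamics of Control, Birkh\"auser, 2000.

\bibitem{LRR} J.~S.~W.~Lamb, M.~Rasmussen, C.~S.~Rodrigues, Topological bifurcations of minimal invariant sets for set-valued dynamical systems, Proceedings of the American Mathematical Society 143 (2015) 3927--3937.

\bibitem{Araujo} V.~Ara\'ujo, Attractors and time averages for random maps, Annales de l'Institut Henri Poincar\'e, Analyse Non Lin\'eaire 17 (2000).

\bibitem{Badings} T.~Badings, L.~Romao, A.~Abate, D.~Parker, H.~A.~Poonawala, M.~Stoelinga, N.~Jansen, Robust control for dynamical systems with non-Gaussian noise via formal abstractions, Journal of Artificial Intelligence Research 76 (2023).

\bibitem{Liu} J.~Liu, Robust abstractions for control synthesis: completeness via robustness for linear-time properties, in: HSCC, 2017.

\bibitem{dAH} L.~de~Alfaro, T.~A.~Henzinger, Concurrent omega-regular games, in: LICS, 2000.

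\bibitem{KMSW} S.~Kiefer, R.~Mayr, M.~Shirmohammadi, D.~Wojtczak, Parity objectives in countable MDPs, in: LICS, 2017.

\bibitem{Williams} D.~Williams, Probability with Martingales, Cambridge University Press, 1991.

\bibitem{dA} L.~de~Alfaro, Formal Verification of Probabilistic Systems, Ph.D. thesis, Stanford University, 1997.

\bibitem{CdAH} K.~Chatterjee, L.~de~Alfaro, T.~A.~Henzinger, Trading memory for randomness, in: QEST, 2004.

\end{thebibliography}

\appendix

\subsection*{Proof of Lemma \ref{LemFinite}}

An \textit{end component} of $\mathcal{M}$ \cite{dA} is a nonempty set $\mathcal{E}$ of states such that each of its states has an action with all successors in $\mathcal{E}$, and these actions make $\mathcal{E}$ strongly connected. Call an action at a state of $Y$ \textit{safe} if all its successors are in $Y$. Let $X\subseteq Y$ be the set of states from which no path of safe actions, possibly empty, leads to an accepting end component contained in $Y$. All the successors of a safe action at a state of $X$ lie in $X$. Parts I and II show that $X$ is empty, and Part III constructs $\zeta$.

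Suppose that $(C,s)\in X$. Run system \eqref{EqSys} from $(x,s)$, with any $x\in C$, under any policy with values in $U^\eta$. Let $q[k]\in\G\times S$ consist of the current cell and automaton state, and let $p_k$ be the conditional law of $q[k+1]$ given the path up to time $k$. By $(\star)$, whenever $p_k(q')>0$, there is an action at $q[k]$ which has $q'$ as a successor and satisfies
\begin{equation}
\label{EqDom}
p_k(q'')\ge\kappa\,p_k(q')\quad\text{for all its successors }q''.
\end{equation}

\medskip
\noindent\textbf{\textit{I] Almost every accepting run leaves $X$}}
\medskip

By Fact \ref{FactLevy}(b), almost surely and for all pairs $(q,q')$ at once, the transition from $q$ to $q'$ occurs infinitely often if and only if
\begin{equation}
\label{EqSum}
\sum_k\mathbf{1}_{\{q[k]=q\}}\,p_k(q')=\infty .
\end{equation}
Fix a run with this property and a transition $(q,q')$ that occurs infinitely often on it. To each positive term of \eqref{EqSum}, attach an action as in \eqref{EqDom}. There are finitely many actions, so the terms attached to one of them have a divergent sum. By \eqref{EqDom}, the sum \eqref{EqSum} then diverges with $q'$ replaced by any successor $q''$ of this action. All these successors are therefore visited infinitely often.

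Let $\mathcal{E}$ be the set of states visited infinitely often. Each of its states has an outgoing transition that occurs infinitely often, and such transitions make $\mathcal{E}$ strongly connected. We have just shown that each of them belongs to an action whose successors all lie in $\mathcal{E}$. Hence $\mathcal{E}$ is an end component.

By definition, $X$ contains no accepting end component. If $\tau$ is the first time with $q[\tau]\notin X$, it follows that
\begin{equation}
\label{EqLeave}
\Pr(\Win)\le\Pr(\tau<\infty).
\end{equation}

\medskip
\noindent\textbf{\textit{II] Leaving $X$ carries a fixed risk}}
\medskip

Let $q[k]\in X$, and let $q'\in Y\setminus X$ have $p_k(q')>0$. The action in \eqref{EqDom} leads from $X$ to $q'\notin X$, so it is not safe and has a successor outside $Y$. Thus $p_k(Y^c)\ge\kappa\,p_k(q')$, where complements are taken in $\G\times S$. Summing over $q'$ gives
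\[
p_k(Y^c)\ge b\,p_k(X^c),\qquad b=\big(1+|Y|/\kappa\big)^{-1}.
\]
Multiplying by $\mathbf{1}_{\{\tau>k\}}$, taking expectations and summing over $k$, we obtain
\[
\Pr(\tau<\infty,\ q[\tau]\notin Y)\ge b\Pr(\tau<\infty).
\]
Since $\G\times S$ is finite, there is $\gamma>0$ such that $V^\eta(x',s')\le1-\gamma$ whenever $x'\in C'$ and $(C',s')\notin Y$. Together with \eqref{EqLeave}, this gives
\[
1-\Pr(\Win)\ge\gamma\Pr(\tau<\infty,\ q[\tau]\notin Y)\ge\gamma b\Pr(\Win).
\]
The constants depend neither on the policy nor on $x$. Hence $V^\eta(x,s)\le1/(1+\gamma b)<1$ for all $x\in C$, which contradicts $(C,s)\in Y$. Therefore $X$ is empty.

\medskip
\noindent\textbf{\textit{III] Construction of the memoryless policy}}
\medskip

This part is the usual construction for Rabin objectives in finite MDPs \cite{CdAH}. Choose a maximal family of pairwise disjoint accepting end components contained in $Y$, and let $Y_0$ be their union.

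For each member $\mathcal{E}$ of the family, choose a Rabin pair $(E_i,F_i)$ that makes it accepting and a state $q_{\mathcal{E}}\in\mathcal{E}$ whose automaton state is in $F_i$. At $q_{\mathcal{E}}$, let $\zeta$ use any action that stays in $\mathcal{E}$. At every other state of $\mathcal{E}$, let it use an action that stays in $\mathcal{E}$ and has a successor closer to $q_{\mathcal{E}}$, distances being measured along such actions. Under $\zeta$, the set $\mathcal{E}$ is closed and all its states can reach $q_{\mathcal{E}}$. Its only BSCC thus contains $q_{\mathcal{E}}$ and is accepting.

By maximality, every accepting end component contained in $Y$ intersects $Y_0$, and it is strongly connected by safe actions. As $X$ is empty, every state of $Y$ has a path of safe actions to $Y_0$. At each state of $Y\setminus Y_0$, let $\zeta$ use the first action of a shortest such path. Then no transition leaves $Y$, and every state of $Y$ can reach the closed set $Y_0$. Every BSCC contained in $Y$ therefore lies in $Y_0$ and is accepting. \qed

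\end{document}
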